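# Group Variable Selection via $\ell_{p,0}$ regularization: the capacity of the initial score matrix in Optimal Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal scoring begins by coding the $C$ classes with an arbitrary score matrix. Under $\ell_{p,0}$ regularization, the optimal feature sets do not depend on this choice. We ask how much it controls the features selected by the DC (Difference of Convex functions) algorithms used to solve the problem. For $d$ Gaussian features and many classes, we show that a suitable score matrix makes the $\ell_{1,0}$ algorithms select exactly a prescribed set of noise features, of any size up to
$$m^*\sim\frac{32}{9\pi^2}\,\frac{C^2}{\log d}.$$
The matrix is computed by one singular value decomposition. For large samples we prove that this threshold is sharp over all score matrices and tuning parameters. The same constant holds for every $p\in[1,2)$, in a range of $d$ depending on $p$, whereas for $p=2$ the score matrix has no effect. We also find the sharp signal strength needed to select an informative feature when the scores are drawn at random.

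*Keywords:* Group variable selection, $\ell_{p,0}$ regularization, DCA, Optimal scoring, Random matrices, Sharp threshold

## 1. Introduction

Optimal scoring turns linear discriminant analysis into a multiple regression (Hastie et al., 1994). Let $X\in\mathbb R^{n\times d}$ be a standardized data matrix, let $Y\in\{0,1\}^{n\times C}$ be the indicator matrix of $C$ nonempty classes, and put $L=C-1$. A *score matrix* is any $\Theta\in\mathbb R^{C\times L}$ with
$$\tfrac1n\Theta^\top Y^\top Y\Theta=I_L,\qquad \mathbf 1^\top Y\Theta=0.$$
To select the same features in all discriminant vectors, Phan & Le Thi (2019) fix a score matrix and consider
$$\min_{W\in\mathbb R^{d\times L}}\Big\{\tfrac1{2n}\|Y\Theta-XW\|_F^2+\lambda\|W\|_{p,0}\Big\},\tag{1}$$
where $\|W\|_{p,0}$ counts the nonzero rows $W_j$ of $W$. They replace (1) by the Capped-$\ell_1$ approximation
$$\min_W\Big\{F(W):=\tfrac1{2n}\|Y\Theta-XW\|_F^2+\lambda\sum_{j=1}^d\min\{1,\alpha\|W_j\|_p\}\Big\},\tag{2}$$
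which is equivalent to (1) for large $\alpha$, and solve it by two DC algorithms, DCA1 and DCA2. They recommend $p=1$, because it gives the closest approximation and its subproblems separate over columns.

Any two score matrices differ by an orthogonal factor. Hence the optimal feature sets of (1) depend neither on $p$ nor on $\Theta$. For $p\ne2$, however, the algorithms lose this symmetry, and the score matrix becomes a tuning parameter with $L(L-1)/2$ degrees of freedom. In this paper we ask: *how large a set of features can be dictated by the choice of the score matrix alone?*

The closest earlier work is Gaynanova (2020). She proves that the scores are irrelevant for orthogonally invariant penalties, and remarks that entrywise sparsity is not preserved by rotations. Clemmensen et al. (2011) and Afroz & Ames (2026) optimize the scores under an entrywise penalty. Gong et al. (2013) bound the estimation error of the reweighted scheme with $p=1$ in multi-task regression. Gribonval et al. (2008) and Kolar et al. (2011) compare row norms for multichannel thresholding and in the normal means model. To our knowledge, no earlier result measures the control that the scores have over the selected set. The paper makes three contributions.

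Firstly, we construct scores for which the algorithms with $p=1$ return exactly a prescribed set of noise features (Theorem 1). The result holds at every sample size for DCA1. For DCA2 the set must have fewer than $n$ elements. It includes parameters for which (1) and (2) are equivalent.

Secondly, we prove a matching upper bound for large samples (Theorem 2). It holds simultaneously for all $\Theta$, $\lambda$ and $\alpha$. For every $p\in[1,2)$ the threshold is
$$m^*=\frac{\kappa^2L^2}{2\log d},\qquad \kappa=\frac{8}{3\pi}.\tag{3}$$

Finally, we show that drawing the scores at random has a cost (Theorem 3). With $p=1$, a feature needs noncentrality $L\log d/\log L$ to be selected. With $p=2$, a multiple of $\sqrt{L\log d}$ suffices.

Several ideas come from elsewhere. Our question is a storage capacity problem in the sense of Gardner (1988), whose sparse-coding formula suggests the value $L^2/(2\log d)$ for $L$ unconstrained directions. By (3), orthogonality costs the factor $\kappa^2\approx0.72$. We orthogonalize by a polar decomposition, as in the "pretty good measurement" of quantum information, where Montanaro (2007) obtained the same factor for random states. Candidate solutions are verified by the primal–dual witness method (Wainwright, 2009).

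Section 2 relates the algorithms to thresholding and introduces the model. Section 3 constructs the scores. Section 4 proves the sharp thresholds, and Section 5 concludes. Two technical lemmas are proved in the appendices.

Throughout, $1\le p\le2$ and $1/p+1/q=1$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathcal O_L$ for the orthogonal group. Rows of $W$ are treated as column vectors. Limits are taken as $L\to\infty$, and "w.h.p." means with probability tending to one.

## 2. The algorithms and their link with thresholding

### 2.1. The two DCA schemes

Let $\mathcal H=\mathbf 1^\perp\subset\mathbb R^n$, which has dimension $N=n-1\ge L$. Let $E\subset\mathcal H$ be the $L$-dimensional subspace of vectors that are constant on each class. The columns $a_j$ of $A=X/\sqrt n$ are unit vectors of $\mathcal H$.

Score matrices correspond to orthonormal bases $U=Y\Theta/\sqrt n=[u_1,\dots,u_L]$ of $E$. We fix one basis $U_0$ and write $U=U_0Q$ with $Q\in\mathcal O_L$. Put $\tau=\lambda\alpha>0$. As in Phan & Le Thi (2019), both algorithms start from $W^0=0$.

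**DCA1.** Take $V^l_j\in\tau\,\partial\|W_j^l\|_p$ if $\|W^l_j\|_p>1/\alpha$, and $V_j^l=0$ otherwise. For $p=1$ the subgradient is $\operatorname{sgn}(W_j^l)$, with $\operatorname{sgn}0=0$. Then
$$W^{l+1}\in\arg\min_W\Big\{\tfrac12\|U-AW\|_F^2+\tau\sum_j\|W_j\|_p-\langle V^l,W\rangle\Big\}.$$

**DCA2.** Take
$$W^{l+1}\in\arg\min_W\Big\{\tfrac12\|U-AW\|_F^2+\tau\sum_{j:\ \|W_j^l\|_p\le1/\alpha}\|W_j\|_p\Big\}.$$

We omit the large box that Phan & Le Thi add for compactness. An *output* is any accumulation point of $(W^l)$, and it *selects* the indices of its nonzero rows.

By the optimality conditions, the residual $R=U-AW$ of any solution of a subproblem satisfies
$$\|R^\top a_j\|_q\le2\tau\quad\text{for all }j.\tag{4}$$
All solutions of a subproblem have the same residual. Hence a row whose dual constraint is strict at one solution vanishes in every solution. For $p=1$, the same is true of a single entry.

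**Lemma 1.** *Every output satisfies (4), and $\|R^\top a_j\|_q\le\tau$ for each unselected $j$.*

*Proof.* Inequality (4) passes to the limit. Up to a constant, step $l$ minimizes a majorant of $F$ that equals $F$ at $W^l$. So $F(W^l)$ decreases to $F(W^*)$, where $W^*$ is the output.

Suppose $W^*_j=0$. Along a subsequence converging to $W^*$, eventually $\|W^l_j\|_p\le1/\alpha$. The majorant then also equals $F$ at the matrix $W^{l,v}$ obtained by replacing row $j$ with any $v$ such that $\|v\|_p\le1/\alpha$. Thus $F(W^*)\le F(W^{l+1})\le F(W^{l,v})$. In the limit,
$$0\le\tfrac12\|v\|^2-\langle R^\top a_j,v\rangle+\tau\|v\|_p .$$
Letting $v\to0$ gives the claim. □

For a set $J$ of features, define
$$h_j=\|U^\top a_j\|_q,\qquad \nu=\max_{i\ne j}|a_i^\top a_j|,\qquad \Delta(J)=2\nu\sum_{j\in J}(h_j+2\tau).$$

**Proposition 1.** *Suppose $\nu|J|\le1/2$. The following hold for both algorithms.*

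*a) If an output selects a subset of $J$, then $h_j\le\tau+\Delta(J)$ for each unselected $j$.*

*b) If $h_j<\tau-\Delta(J)$ for all $j\notin J$, then outputs exist and each selects a subset of $J$.*

*Proof.* Let $W$ be supported in $J$ and satisfy (4) for $j\in J$. Put $\sigma=\sum_i\|W_i\|_q$. Since
$$R^\top a_j=U^\top a_j-W_j-\sum_{i\ne j}(a_i^\top a_j)W_i,$$
we have $\sigma\le\sum_{j\in J}(h_j+2\tau)+\nu|J|\sigma$. Therefore $\sigma\le2\sum_{j\in J}(h_j+2\tau)$, and
$$\big|\,\|R^\top a_j\|_q-h_j\big|\le\nu\sigma\le\Delta(J)\quad\text{whenever }W_j=0.\tag{5}$$
Together with Lemma 1, this gives a).

For b), suppose $W^l$ is supported in $J$, and solve the next subproblem over matrices supported in $J$. By (5), the dual constraints outside $J$ hold strictly. Hence every solution of the full subproblem is supported in $J$. By induction this holds for all iterates, and the bound on $\sigma$ shows that they are bounded. □

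**Remark 1.** For $p=2$, replacing $U$ by $UQ$ replaces $W^l$ by $W^lQ$, so the selected set is unchanged. For $p=1$ it can change already with three classes. Take $d=2$, $n\ge5$, and orthonormal $a_1,a_2$ with $U^\top a_1=(1/2,0)$ and $U^\top a_2=(1,1)/\sqrt8$. With $\tau=0.4$, only feature 1 is selected. After rotating the scores by $45^\circ$, only feature 2 is selected.

### 2.2. The Gaussian model

**Assumption 1.** *The labels are fixed and $d\ge L$. The centered features are $x_j=\mu_j+g_j$, where $\mu_j\in E$ and the $g_j$ are independent standard Gaussian vectors of $\mathcal H$. Thus $a_j=x_j/\|x_j\|$. The set $S=\{j:\mu_j\ne0\}$ has at most $L$ elements.*

This is the Gaussian discriminant model with independent features and arbitrary class sizes. We call the features in $S$ *informative* and the others *noise*. Put $z_j=U_0^\top x_j$ and $\rho_j=\|\mu_j\|^2$, the noncentrality parameter of the one-way analysis of variance. We measure the penalty by
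$$t=\sqrt N\,\lambda\alpha .$$

We use three standard facts (see Vershynin, 2018).

**(F1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$. The expected maximum of $k$ such functions exceeds the largest mean by at most $\sqrt{2\log k}$.

**(F2)** A 1-Lipschitz function of a uniform unit vector in $\mathbb R^k$ deviates from its mean by more than $s/\sqrt k$ with probability at most $2e^{-cs^2}$, for an absolute constant $c>0$.

**(F3)** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$.

We also use the quarter-circle law (Marchenko & Pastur, 1967). For an $L\times L$ standard Gaussian matrix $G$, it gives, in probability and in mean,
$$L^{-3/2}\|G\|_*\longrightarrow\frac1\pi\int_0^2x\sqrt{4-x^2}\,dx=\kappa.\tag{6}$$

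## 3. Scores that select a prescribed set

### 3.1. The construction

Let $T$ be a deterministic set of noise features, and let $1\le r\le L$ be an integer with $rL\ge|T|$.

1. Add independent standard Gaussian vectors of $\mathcal H$ to $(x_j)_{j\in T}$ until there are $rL$ vectors. The added vectors are not features.
2. Split the vectors deterministically into blocks $B_1,\dots,B_L$ of size $r$, with means $\bar x_1,\dots,\bar x_L$.
3. Form $G=\sqrt r\,U_0^\top[\bar x_1,\dots,\bar x_L]$ and its polar decomposition $G=QM$, where $M=(G^\top G)^{1/2}$.
4. Return the scores $U=U_0Q$.

If an orthogonal map of $\mathcal H$ preserving $E$ is applied to all $rL$ vectors, then $U$ is transformed by the same map. In particular $Q$ is uniform on $\mathcal O_L$. It is also independent of the features outside $T$.

**Lemma 2.** *W.h.p., uniformly over $k$ and the $rL$ vectors $x_j$,*
$$u_k^\top x_j=(\kappa+o(1))\sqrt{L/r}\;\mathbb 1\{j\in B_k\}+O(\sqrt{\log L}).$$
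*Moreover, $|u_k^\top\bar x_i|=O(\sqrt{\log L})$ uniformly over $i\ne k$.*

*Proof.* The matrix $G$ is standard Gaussian, so the law of $M$ is invariant under orthogonal conjugation. W.h.p. $\|M\|\le3\sqrt L$. On the unit sphere, $v\mapsto v^\top Mv$ is then $6\sqrt L$-Lipschitz with mean $\operatorname{tr}M/L$.

Condition on the eigenvalues of $M$, and apply (F2) at the vectors $e_k$ and $(e_i\pm e_k)/\sqrt2$. A union bound gives
$$M_{ki}=\frac{\operatorname{tr}M}{L}\,\mathbb 1\{i=k\}+O(\sqrt{\log L}).$$
By (6), $\operatorname{tr}M/L=(\kappa+o(1))\sqrt L$. Also $u_k^\top\bar x_i=M_{ki}/\sqrt r$.

For $j\in B_i$, the vector $\xi_j=x_j-\bar x_i$ is centered Gaussian with covariance at most the identity. It is independent of all block means, hence of $U$. Therefore $u_k^\top\xi_j=O(\sqrt{\log L})$ uniformly. □

### 3.2. The iterates for $p=1$

**Theorem 1.** *Let Assumption 1 hold, $p=1$ and $\varepsilon\in(0,1)$. Let $\lambda,\alpha$ be such that*
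$$t^2\ge(2+\varepsilon)\log d,\qquad \log L=o(t^2),\qquad t^2=o(L),\qquad \max_j\rho_j=o\Big(\frac{Lt^2}{\log L}\Big).$$
*Let $T$ be a deterministic set of noise features with*
$$|T|\le(1-\varepsilon)\,\kappa^2L^2/t^2 .$$
*Then w.h.p. the above scores, for a suitable $r$, make DCA1 select exactly $T$. If $|T|<n$, the same scores make DCA2 select exactly $T$. In both cases the iterates are constant from $W^2$ on.*

*Proof.* Set $\beta=\varepsilon/2$ if $1/\alpha\le\varepsilon\tau/4$, and $\beta=\varepsilon/8$ otherwise. Take
$$r=\Big\lfloor\frac{\kappa^2L}{(1+\beta)^2t^2}\Big\rfloor .$$
Then $r\to\infty$ and $r\log L=o(N)$, and eventually $r\le L$ and $rL\ge|T|$. By Lemma 2,
$$u_k^\top x_j=(1+\beta+o(1))\,t\qquad(j\in B_k).\tag{7}$$

Let $T_k=T\cap B_k$ and $A_k=[a_j]_{j\in T_k}$. For $\theta\in\{0,1\}$ define
$$w_k^\theta=(A_k^\top A_k)^{-1}(A_k^\top u_k-\theta\tau\mathbf 1),\qquad R_k^\theta=u_k-A_kw_k^\theta,$$
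with $R_k^\theta=u_k$ if $T_k$ is empty. Let $R_k^*$ be the least squares residual of $u_k$ on $(a_j)_{j\in T}$. All estimates below hold w.h.p., uniformly in the indices.

*Step 1: every entry of $w_k^\theta$ equals $(1+\beta-\theta+o(1))\tau$.*

Put $\tilde X=[x_j]_{j\in T_k}$, $\Gamma=\tilde X^\top\tilde X/N$ and $D=\operatorname{diag}(\|x_j\|/\sqrt N)_{j\in T_k}$. Then
$$\sqrt N\,w_k^\theta=D\big[b+\zeta-\theta t\,\Gamma^{-1}(D-I)\mathbf 1\big],$$
where $b=\tilde X^\top u_k-\theta t\mathbf 1$ and $\zeta=(\Gamma^{-1}-I)b$. By (7), the entries of $b$ equal $(1+\beta-\theta+o(1))t$. By (F3) and (F1),
$$\|\Gamma-I\|=O\Big(\sqrt{\tfrac{r+\log L}{N}}\Big)=o\Big(\tfrac1{\sqrt{\log L}}\Big),\qquad \|(D-I)\mathbf 1\|=O\Big(\sqrt{\tfrac{r\log L}{N}}\Big)=o(1).$$
In particular, $\|\zeta\|=o\big(t\sqrt{|T_k|/\log L}\big)$.

Replace $\tilde X$ by $\tilde XP$, where $P$ is orthogonal and $P\mathbf 1=\mathbf 1$. This preserves the joint law of the vectors. It leaves the block means, and so $U$, unchanged, and it sends $\zeta$ to $P^\top\zeta$. Hence the component of $\zeta$ orthogonal to $\mathbf 1$ has a uniform direction. The component along $\mathbf 1$ has entries at most $\|\zeta\|/\sqrt{|T_k|}$ in absolute value. By (F2),
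$$\|\zeta\|_\infty=O\big(\|\zeta\|\sqrt{\log L/|T_k|}\big)=o(t).$$
This proves Step 1.

*Step 2: $|a_j^\top R_k^\theta|<\tau$ for $j\notin T_k$, and $|a_j^\top R_k^*|<\tau$ for $j\notin T$.*

These $3L$ residuals have norm at most one. For $R_k^0$ and $R_k^*$ this is clear. For $R_k^1$ it follows from $w_k^1>0$ and
$$1=\|R_k^1\|^2+2\tau\mathbf 1^\top w_k^1+\|A_kw_k^1\|^2 .$$
Since $\log d=o(N)$, we have $\min_j\|x_j\|\ge(1-o(1))\sqrt N$. It therefore suffices to bound $|x_j^\top R|/t$ by a constant smaller than one, for each residual $R$ concerned. There are three cases.

If $j\notin T\cup S$, then $x_j$ is independent of the residuals. A union bound gives
$$|x_j^\top R|\le\sqrt{2\log(dL^2)}\le\Big(\sqrt{\tfrac2{2+\varepsilon}}+o(1)\Big)t .$$

If $j\in S$, then likewise $g_j^\top R=O(\sqrt{\log L})$. The residuals transform like $U$ under orthogonal maps preserving $E$, so the projection of $R$ on $E$ has a uniform direction. By (F2), $\mu_j^\top R=O(\sqrt{\rho_j\log L/L})=o(t)$.

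If $j\in T_i$ with $i\ne k$, write
$$x_j^\top R_k^\theta=\xi_j^\top R_k^\theta+\bar x_i^\top u_k-\bar x_i^\top A_kw_k^\theta .$$
The first term is $O(\sqrt{\log L})$, because $\xi_j$ is independent of $(U,A_k)$. The second has the same bound by Lemma 2. Since $\bar x_i$ is independent of $A_k$, we have $\|A_k^\top\bar x_i\|_\infty=O(\sqrt{\log L/r})$. Step 1 gives $\|w_k^\theta\|_1=O(rt/\sqrt N)$. So the third term is $O(t\sqrt{r\log L/N})=o(t)$.

*Step 3: the iterates.*

The first subproblem of either algorithm consists of $L$ Lasso problems. By Steps 1 and 2, the $k$-th has the unique solution $w_k^1$, extended by zeros. Thus $W^1$ has support $T$, and each nonzero row has a single nonzero entry, equal to $(\beta+o(1))\tau$.

If $1/\alpha>\varepsilon\tau/4$, no row norm exceeds $1/\alpha$. Both algorithms then repeat the first subproblem.

Otherwise every row in $T$ has norm greater than $1/\alpha$. The $k$-th column problem of DCA1 becomes
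$$\min_w\Big\{\tfrac12\|u_k-Aw\|^2+\tau\|w\|_1-\tau\sum_{j\in T_k}w_j\Big\}.$$
By Steps 1 and 2, its unique solution is $w_k^0$, extended by zeros. The signs are unchanged and the entries have increased. So $V^2=V^1$, and DCA1 is stationary.

In this case DCA2 removes the penalty from $T$. If $|T|\le N$, the columns indexed by $T$ are almost surely linearly independent. By Step 2, $W^2$ is the least squares fit on $T$.

Let $\tilde a_j$ be the component of $a_j$ orthogonal to the other columns in $T$. Then $W_j^2=U^\top\tilde a_j/\|\tilde a_j\|^2$ and $\|\tilde a_j\|\le1$. The direction of $\tilde a_j$ is uniform in $\mathcal H$, so (F2) gives
$$\|W_j^2\|_1\ge\frac{\|U_0^\top\tilde a_j\|}{\|\tilde a_j\|}\ge\frac12\sqrt{\frac LN}>\tau>\frac1\alpha\qquad(j\in T).$$
Hence DCA2 is stationary as well. □

**Remark 2.** If $\log L=o(\log d)$ and $\log d=o(L)$, Theorem 1 reaches every size up to $(1-\varepsilon)m^*$. If $d$ is polynomial in $L$, it reaches every size $o(L^2/\log L)$. By symmetry and Markov's inequality, w.h.p. all but a vanishing fraction of the noise sets of such a size can be selected on the same data.

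The effect is not caused by a penalty that is too weak. For $T=\emptyset$, the construction gives random scores independent of the data, and at the same penalty nothing is selected.

**Remark 3.** The theorem restricts only the product $\lambda\alpha$, so it allows $\lambda\alpha^2>2$. In that range (1) and (2) have the same minimizers; see Soubies et al. (2017) for conditions of this kind in the scalar case.

Indeed, suppose a minimizer of (2) had $0<\|W_j\|_p<1/\alpha$. Then $\|R^\top a_j\|\ge\|R^\top a_j\|_q=\tau$. Refitting that row would lower the loss by at least $\tau^2/2>\lambda$, a contradiction. So the two objectives agree at the minimizers of (2), and $F$ is everywhere the smaller one. An exact approximation therefore does not protect the algorithms from the choice of scores.

## 4. Sharp thresholds

Let $\omega_p=\mathbb E\|g\|_q$ for a standard Gaussian vector $g\in\mathbb R^L$. Then $\omega_p\ge\omega_1\sim\sqrt{2\log L}$. For fixed $p\in(1,2)$, $\omega_p^2$ has order $L^{2-2/p}$.

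**Assumption 2.** *The exponent $p\in[1,2)$ is fixed, and*
$$\omega_p^2=o(\log d),\qquad \log d=o(L),\qquad n\ge L^4(\log d)^6,\qquad \max_j\rho_j\le L\log d .$$

This assumption allows $d$ to exceed every power of $n$.

### 4.1. A description of the outputs for all parameters

The first lemma bounds what any rotation can achieve on a given set of noise features. It is proved in Appendix A.

**Lemma 3.** *There are an absolute constant $K$ and numbers $\kappa_L\to\kappa$ with the following property. Let $z_1,\dots,z_m$ be independent standard Gaussian vectors in $\mathbb R^L$, $\eta\in(0,1)$ and $s>0$. With probability at least $1-2e^{-s^2/2}$,*
$$\max_{Q\in\mathcal O_L}\sum_{j=1}^m\|Q^\top z_j\|_q\le(\kappa_L+4\eta)L\sqrt m+\frac{Km\,\omega_p}{\eta}+s\sqrt m .$$

Put $y_j=\|Q^\top z_j\|_q$ and $\delta=1/\log d$. Define $t_0$ by
$$\mathbb P(\|g\|_q>t_0)=\frac{L^2\log d}{d}.$$
The second lemma shows that no rotation can hide the upper tail of the noise. It is proved in Appendix B.

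**Lemma 4.** *Under Assumptions 1 and 2, $t_0\sim\sqrt{2\log d}$. W.h.p., for every $Q\in\mathcal O_L$, more than $L^2$ features have $y_j>(1-\delta)t_0$, and $O(L^2\log d)$ features have $y_j>(1-3\delta)t_0$.*

**Proposition 2.** *Under Assumptions 1 and 2, w.h.p. the following hold for both algorithms and all $\Theta,\lambda,\alpha$ simultaneously.*

*a) If an output selects at most $L^2$ features, then $t\ge(1-2\delta)t_0$.*

*b) If $t\ge(1-2\delta)t_0$, then outputs exist. Each selects every $j$ with $y_j>(1+\delta)t$, and no $j$ with $y_j\le(1-\delta)t$.*

*Proof.* By (F1), uniformly in $j$,
$$\|x_j\|=\sqrt N+O(\sqrt{L\log d}),\qquad \|z_j\|=O(\sqrt{L\log d}).\tag{8}$$
Hence $\sqrt N\,h_j=(1+o(\delta))y_j$. Expanding $x_i^\top x_j=\mu_i^\top\mu_j+\mu_i^\top g_j+g_i^\top x_j$ gives
$$\nu=O\big(\sqrt{\log d/N}\big)=O\big(L^{-2}(\log d)^{-5/2}\big).\tag{9}$$

Apply Lemma 3, with $\eta=1/2$ and $s=2\sqrt{m\log d}$, to every set of $m$ noise features and every $m\ge1$. The failure probabilities sum to at most $2\sum_{m\ge1}d^{-m}=o(1)$. So the sum of $y_j$ over any such set is $O(L\sqrt m+m\sqrt{\log d})$, for every $Q$.

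By (8), the informative features contribute $O(L^{3/2}\sqrt{\log d})$ in total. Together with (9), this gives, uniformly over $Q$, $t$ and sets $J$ of size $O(L^2\log d)$,
$$\nu|J|=o(1),\qquad \sqrt N\,\Delta(J)=O\big((\log d)^{-3/2}\big)(t_0+t)=o(\delta)(t_0+t).\tag{10}$$

For a), take $J$ to be the selected set. By Lemma 4, some unselected feature has $y_j>(1-\delta)t_0$. Proposition 1a) and (10) give
$$(1-\delta-o(\delta))\,t_0\le t+o(\delta)(t_0+t),$$
which implies the claim.

For b), take $J=\{j:y_j>(1-\delta)t\}$. Lemma 4 gives $|J|=O(L^2\log d)$, so $\sqrt N\Delta(J)=o(\delta)t$ by (10). Proposition 1b) shows that only features of $J$ are selected. Proposition 1a) then shows that unselected features have $y_j\le(1+o(\delta))t$. □

### 4.2. The capacity of the score matrix

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$, and let $T$ be a deterministic set of noise features. Let $m^*$ be given by (3).*

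*a) Suppose $|T|\le(1-\varepsilon)m^*$ and $\max_j\rho_j=o(L\log d/\omega_p^2)$. Then w.h.p. there are $\Theta,\lambda,\alpha$ for which both algorithms select exactly $T$.*

*b) Suppose $|T|\ge(1+\varepsilon)m^*$. Then w.h.p. there are no $\Theta,\lambda,\alpha$ for which an output of either algorithm selects all of $T$ and at most $L^2$ features in total.*

The cap $L^2$ is much larger than $m^*$. It excludes the trivial possibility of selecting almost everything with a very small penalty.

*Proof.* a) Choose $\lambda,\alpha$ with $t=(1+\varepsilon/8)\sqrt{2\log d}$. Use the construction of Section 3.1 with
$$r=\Big\lfloor\frac{\kappa^2L}{(1+\varepsilon/8)^2t^2}\Big\rfloor .$$
Since $(1+\varepsilon/8)^{-4}\ge1-\varepsilon/2$, eventually $rL\ge|T|$. For $j\in T$, Lemma 2 gives
$$y_j\ge\|Q^\top z_j\|_\infty\ge(1+\varepsilon/8-o(1))\,t .$$
The other noise features are independent of $Q$. By (F1), they all satisfy
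$$y_j\le\omega_p+\sqrt{2\log(dL)}=(1+o(1))\sqrt{2\log d}.$$
For $j\in S$, the direction of $Q^\top z_j$ is uniform. Using (F2) and $\sqrt{\log L}=O(\omega_p)$, we get $y_j=O(\omega_p\sqrt{1+\rho_j/L})=o(t)$ uniformly. Proposition 2b) now shows that the selected set is $T$.

b) Put $m=|T|$. If such an output exists, Proposition 2 gives $y_j\ge(1-3\delta)t_0$ for all $j\in T$. Apply Lemma 3 to $T$ with $\eta=(\omega_p/t_0)^{1/2}\to0$ and $s=\sqrt L$. We obtain
$$(1-o(1))\,m\,t_0\le(\kappa+o(1))L\sqrt m .$$
Thus $m\le(1+o(1))\kappa^2L^2/t_0^2=(1+o(1))m^*$, a contradiction. □

### 4.3. Random scores

One can prevent the above construction by drawing $Q$ uniformly and independently of the data. The next result gives the signal strength then required. Put
$$\rho^*=\frac{2L\log d}{\omega_p^2},$$
so that $\rho^*\sim L\log d/\log L$ for $p=1$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$ and $j\in S$, and draw the scores at random as above. The following hold w.h.p. for both algorithms.*

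*a) If $\rho_j\le(1-\varepsilon)\rho^*$, then for no $\lambda,\alpha$ does an output with at most $L^2$ features select $j$.*

*b) If $\rho_j\ge(1+\varepsilon)\rho^*$, then for $t^2=(2+\varepsilon)\log d$ the output selects $j$ and no noise feature.*

*c) If $\min_{i\in S}\rho_i\ge20\sqrt{L\log d}$, then the algorithms run with $p=2$ and $t=\sqrt L+4\sqrt{\log d}$ select exactly $S$, for every score matrix.*

*Proof.* The mean of $\|\cdot\|_q$ on the unit sphere is $(1+o(1))\omega_p/\sqrt L$, and $\omega_p\to\infty$. By (F1) and (F2), w.h.p.
$$y_j^2=(1+o(1))\,\omega_p^2\Big(1+\frac{\rho_j}{L}\Big)=(2+o(1))\frac{\rho_j}{\rho^*}\log d+o(\log d).$$
As in Theorem 2a), every noise feature has $y_i^2\le(2+o(1))\log d$. Proposition 2 gives a) and b).

For c), (8) and (9) give $\sqrt N\,h_i=\|z_i\|+o(1)$, $\nu|S|=o(1)$ and $\sqrt N\Delta(S)=o(1)$. By (F1), every $\|z_i\|$ is within $1+2\sqrt{\log d}$ of $\sqrt{L+\rho_i}$. For $i\in S$, eventually $\sqrt{L+\rho_i}\ge\sqrt L+9\sqrt{\log d}$. Hence $\sqrt N\,h_i\le t-1$ outside $S$ and $\sqrt N\,h_i\ge t+1$ on $S$. Proposition 1 with $J=S$ completes the proof. □

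**Remark 4.** Take $\rho_j=L$ for all $j\in S$. On such data, the $\ell_{2,0}$ algorithms recover $S$ exactly for every score matrix. With random scores, every output of the $\ell_{1,0}$ algorithms with at most $L^2$ features misses a given informative feature. With chosen scores, these algorithms return a prescribed noise set of size up to $(1-\varepsilon)m^*$ and nothing else.

## 5. Conclusion

The initial score matrix has no effect on the optimal feature sets of the $\ell_{p,0}$ problem. For $p<2$, it can nevertheless dictate about $\frac{32}{9\pi^2}C^2/\log d$ of the features returned by DCA, and under Assumption 2 it can dictate no more. The computational advantages of $p=1$ should therefore be weighed against this dependence. When $p\neq 2$ is used, the score matrix should be fixed in advance and reported with the tuning parameters.

Our results are asymptotic in the number of classes and concern independent Gaussian features. We proved the upper bound only for $n\ge L^4(\log d)^6$ and $\log d\gg\omega_p^2$. The sharp constant for smaller samples or for $d$ polynomial in $C$ remains open, as does the case $p>2$.

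## Appendix A. Proof of Lemma 3

Let $Z$ have rows $z_j^\top$. The maximum in the lemma is a $\sqrt m$-Lipschitz function of $Z$. By (F1), it suffices to bound its mean.

Let $\mathbb B_p$ be the unit ball of $\ell_p$ in $\mathbb R^L$. By Sudakov's inequality (Vershynin, 2018), it has a Euclidean $\eta$-net $\mathcal N\subset\mathbb B_p$ with $\log|\mathcal N|=O(\omega_p^2/\eta^2)$. Define
$$\|y\|_\circ=\max\{\langle v,y\rangle:\ \|v\|_p\le2,\ \|v\|\le\eta\}.$$
Then $\|y\|_q\le\max_{v\in\mathcal N}\langle v,y\rangle+\|y\|_\circ$. Consequently
$$\max_Q\sum_j\|Q^\top z_j\|_q\le\max_{V\in\mathcal N^m}\|Z^\top V\|_*+\max_{\|P\|\le1}\sum_j\|P^\top z_j\|_\circ,\tag{A.1}$$
where $V$ ranges over the $m\times L$ matrices with rows in $\mathcal N$.

For fixed $V$, the matrix $Z^\top V$ has the law of $G\Sigma^{1/2}$, where $\Sigma=V^\top V$ and $\operatorname{tr}\Sigma\le m$. The function
$$\Sigma\mapsto\mathbb E\operatorname{tr}(G\Sigma G^\top)^{1/2}$$
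is concave and invariant under orthogonal conjugation. Averaging over conjugations shows that its value at $\Sigma$ is at most its value at $(\operatorname{tr}\Sigma/L)I$. Hence
$$\mathbb E\|Z^\top V\|_*\le\kappa_LL\sqrt m,\qquad \kappa_L:=L^{-3/2}\,\mathbb E\|G\|_*\to\kappa .$$
The map $Z\mapsto\|Z^\top V\|_*=\max_Q\langle Z,VQ^\top\rangle$ is $\sqrt m$-Lipschitz. By (F1), the first term of (A.1) has mean at most
$$\kappa_LL\sqrt m+\sqrt m\,\sqrt{2m\log|\mathcal N|}=\kappa_LL\sqrt m+O(m\omega_p/\eta).$$

The sum in the second term is a seminorm in $P$. Its maximum is therefore at most twice its maximum over a $1/2$-net of the operator norm ball, which can be chosen with at most $5^{L^2}$ elements.

For a fixed contraction $P$, this sum is $\eta\sqrt m$-Lipschitz in $Z$. Its mean is at most $2m\omega_p$, because $\|\cdot\|_\circ\le2\|\cdot\|_q$ and $P$ is a convex combination of orthogonal matrices. By (F1), the second term has mean at most
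$$4m\omega_p+2\sqrt{2\log5}\;\eta L\sqrt m\le4m\omega_p+4\eta L\sqrt m .$$
Adding the two bounds proves the lemma. □

## Appendix B. Proof of Lemma 4

Assumption 2 implies $\log L=o(\log d)$. For $s>\omega_p$, with $\gamma$ a standard normal variable,
$$\mathbb P(|\gamma|>s)\le\mathbb P(\|g\|_q>s)\le2e^{-(s-\omega_p)^2/2}.$$
It follows that $t_0\sim\sqrt{2\log d}$.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality (Ehrhard, 1983) states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Thus $\psi(s)=\Phi^{-1}(\mathbb P(\|g\|_q\le s))$ is concave on $(0,\infty)$. By Markov's inequality, $\psi(2\omega_p)\ge0$.

Put $t_1=(1-4\delta)t_0$. For large $L$, concavity gives
$$\psi(t_1)\ge\frac{t_1-2\omega_p}{t_0-2\omega_p}\,\psi(t_0)\ge(1-5\delta)\psi(t_0).$$
We have $\psi(t_0)=O(\sqrt{\log d})$, and $\Phi'(x)/(1-\Phi(x))\le x+1$ for $x\ge0$. Therefore
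$$1\le\frac{\mathbb P(\|g\|_q>t_1)}{\mathbb P(\|g\|_q>t_0)}\le\exp\big(5\delta\,\psi(t_0)(\psi(t_0)+1)\big)=O(1).$$

For fixed $Q$, the numbers of noise features with $y_j>t_0$ and with $y_j>t_1$ are thus binomial, with means of order $L^2\log d$. By Chernoff's bound, both are within a factor two of their means, except with probability $e^{-cL^2\log d}$ for some $c>0$.

The group $\mathcal O_L$ has an $L^{-2}$-net in operator norm with at most $(3L^2)^{L^2}=e^{o(L^2\log d)}$ elements. So w.h.p. these bounds hold at every point of the net.

Finally, w.h.p. $\|z_j\|\le2\sqrt L$ for all noise features. Replacing $Q$ by its nearest net point then changes each such $y_j$ by at most $2L^{-3/2}=o(\delta t_0)$. This gives both counts for the noise features. The informative features add at most $L$. □

## References

Afroz, S., & Ames, B. (2026). Deflation-free sparse optimal scoring. arXiv:2604.25664.

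Clemmensen, L., Hastie, T., Witten, D., & Ersbøll, B. (2011). Sparse discriminant analysis. *Technometrics*, *53*, 406–413.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, *53*, 281–301.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, *21*, 257–270.

Gaynanova, I. (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli*, *26*, 286–322.

Gong, P., Ye, J., & Zhang, C. (2013). Multi-stage multi-task feature learning. *Journal of Machine Learning Research*, *14*, 2979–3010.

Gribonval, R., Rauhut, H., Schnass, K., & Vandergheynst, P. (2008). Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms. *Journal of Fourier Analysis and Applications*, *14*, 655–687.

Hastie, T., Tibshirani, R., & Buja, A. (1994). Flexible discriminant analysis by optimal scoring. *Journal of the American Statistical Association*, *89*, 1255–1270.

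Kolar, M., Lafferty, J., & Wasserman, L. (2011). Union support recovery in multi-task learning. *Journal of Machine Learning Research*, *12*, 2415–2435.

Marchenko, V. A., & Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, *1*, 457–483.

Montanaro, A. (2007). On the distinguishability of random quantum states. *Communications in Mathematical Physics*, *273*, 619–636.

Phan, D. N., & Le Thi, H. A. (2019). Group variable selection via $\ell_{p,0}$ regularization and application to optimal scoring. *Neural Networks*, *118*, 220–234.

Soubies, E., Blanc-Féraud, L., & Aubert, G. (2017). A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. *SIAM Journal on Optimization*, *27*, 2034–2060.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, *55*, 2183–2202.
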